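# Joint subspace selection by random projections: a determinant law, exact rates and the number of projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Obozinski, Taskar and Jordan showed that ℓ₁/ℓ₂ regularization on $d$ random projections of $p$ covariates converges to trace-norm regularization as $d\to\infty$, and left open how large $d$ must be. We identify what the method computes for finite $d$. The squared trace norm is an infimum of quadratic penalties indexed by matrices $D$ of unit trace. For every convex loss, using $d$ projections amounts to adding the constraint $\det(pD)\ge d^{-2}$, up to a change of $d$ by a factor polynomial in $p$. From this we derive the exact rate of convergence of the estimator, which is $d^{-1/(p-r)}$ at a nondegenerate solution of rank $r<p$. We also determine, to first order in the exponent, the number of projections necessary and sufficient for accuracy $1+\epsilon$ when the regularization coefficient may be rescaled. For a fixed number of tasks this number is $p^{1+1/\epsilon+o(1)}$.

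**Keywords** Subspace selection · Multitask learning · Trace norm · Group Lasso · Random projections · Halfspace depth

## 1 Introduction

When several prediction problems use the same covariates, it is often reasonable to look for predictors in a shared subspace of low dimension (Ando and Zhang 2005). Penalizing the trace norm of the parameter matrix gives a convex formulation of this idea (Argyriou et al. 2008). Obozinski et al. (2010) proposed to project the $p$ covariates on $d$ random directions and to select among these directions with an ℓ₁/ℓ₂ penalty, which avoids singular value decompositions. Their Proposition 2 states that, almost surely, every accumulation point of the resulting estimators solves the trace-norm problem. It gives no rate, and the authors point out that it does not say how many projections are needed.

The closest later work that we know of is that of Bach (2013, Sect. 5.2). He proves approximation ratios for random sampling that depend on the dimension, and shows that an arbitrarily tight ratio requires exponentially many samples, even for matrices of rank one. For a single task the question belongs to the theory of random polytopes, where the scales $d^{-2/(p-1)}$ in fixed dimension and $\sqrt{\log(d/p)/p}$ in high dimension are classical (Reitzner 2002; Gluskin 1989).

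We add three results. First, we bracket the projected problem between two members of an explicit deterministic family that runs from ridge regularization to trace-norm regularization. The bracket is non-asymptotic and holds for any convex loss and any number $K$ of tasks. Second, we obtain matching upper and lower rates for the estimator and for its objective value, with an exponent that depends on the rank of the solution. Third, we show that the exponential dependence on $p$ is due to a scalar factor, which can be absorbed in the regularization coefficient. What remains is polynomial in $p$ and exponential in $\min(p,K)$, and we compute the exponent.

The comparison of a random convex hull with a deterministic level set goes back to Bárány and Larman (1988) and, in combination with exponential tilting, to Dyer et al. (1992); see also Brazitikos et al. (2022). We use a theorem of Hayakawa et al. (2023), which reduces membership in a random convex hull to halfspace depth. Our main estimate shows that, for a random projector of rank one, this depth is governed by a determinant.

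Section 2 introduces the two optimization problems, and Sect. 3 states the determinant law. Section 4 gives the rate of convergence and Sect. 5 the number of projections in high dimension. Section 6 discusses the scope of the results. The three propositions are proved in the appendices.

## 2 Trace-norm and projected regularization

Let $p\ge2$ and $k=\min(p,K)$. The loss $J:\mathbb R^{p\times K}\to\mathbb R$ is any convex function, for example a sum of $K$ logistic losses. The columns $\phi_1,\dots,\phi_d$ of $\Phi\in\mathbb R^{p\times d}$ are independent and uniform on the unit sphere, and $J$ does not depend on them. For $\lambda>0$ we compare

$$V_*(\lambda)=\min_W\ J(W)+\lambda\|W\|_{\rm tr}^2,\tag{1}$$

$$\widehat V_d(\lambda)=\min_{Z\in\mathbb R^{d\times K}}\ J(\Phi Z)+\lambda\|Z\|_{\ell_1/\ell_2}^2,\tag{2}$$

where $\|Z\|_{\ell_1/\ell_2}$ is the sum of the Euclidean norms of the rows of $Z$. Both minima are attained, since $J$ has an affine minorant. We write $F$ for the objective of (1), $W_*$ for a minimizer of $F$, and $\widehat W_d=\Phi\widehat Z$ for any solution $\widehat Z$ of (2). We omit $\lambda$ when it is fixed.

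Problem (2) penalizes $W$ by the square of
$$N_d(W)=\min\{\|Z\|_{\ell_1/\ell_2}:\Phi Z=W\},$$
with $\min\emptyset=\infty$. The triangle inequality gives $N_d\ge\|\cdot\|_{\rm tr}$, so

$$V_*\le F(\widehat W_d)\le\widehat V_d\le J(0).\tag{3}$$

Let $\hat h(G)=\max_j\|G^\top\phi_j\|^2$. Then $\langle G,W\rangle\le\hat h(G)^{1/2}N_d(W)$ whenever $N_d(W)$ is finite. When $\Phi$ has rank $p$, the norms $N_d$ and $\hat h^{1/2}$ are dual.

Suppose that $W_0$ minimizes $J+\lambda R^2$ for a norm $R$ with dual $R^\circ$. The optimality conditions provide a *certificate* $G_0$ such that
$$-2\lambda G_0\in\partial J(W_0),\qquad\langle G_0,W_0\rangle=R(W_0)^2=R^\circ(G_0)^2.$$
We measure distance to $W_0$ by the Bregman divergence
$$\Delta(W,W_0)=J(W)-J(W_0)+2\lambda\langle G_0,W-W_0\rangle\ge0.$$
For least squares, this is the squared distance between the fitted values. The next lemma shows that the random penalty needs to be controlled at only two fixed matrices.

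**Lemma 1** *Let $V_0=J(W_0)+\lambda R(W_0)^2$, let $\kappa>0$, and let $\widehat W_d$ be computed with coefficient $\kappa\lambda$. Then*
$$\widehat V_d(\kappa\lambda)\le V_0+\lambda\big(\kappa N_d(W_0)^2-R(W_0)^2\big),$$
$$\widehat V_d(\kappa\lambda)\ge V_0+\Delta(\widehat W_d,W_0)-\lambda\big(\hat h(G_0)/\kappa-R^\circ(G_0)^2\big).$$

*Proof* For the first bound, evaluate the objective at $W_0$. For the second, apply $\kappa N_d(W)^2\ge2\langle G_0,W\rangle-\hat h(G_0)/\kappa$ at $W=\widehat W_d$ and use the definition of $\Delta$. □

## 3 Random projections as a determinant constraint

For $1\le t\le\infty$ define
$$\mathcal D_t=\{D\succ0:\ \operatorname{tr}D=1,\ \det(pD)\ge t^{-2}\},$$
$$\|W\|_{(t)}^2=\inf_{D\in\mathcal D_t}\operatorname{tr}(W^\top D^{-1}W),\qquad h_t(G)=\sup_{D\in\mathcal D_t}\operatorname{tr}(G^\top DG).$$
The set $\mathcal D_t$ is convex, and it is compact for $t<\infty$. As is usual for such variational penalties (Micchelli et al. 2013; Bach 2013), joint convexity in $(W,D)$ makes $\|\cdot\|_{(t)}$ a norm, and Fenchel conjugation shows that its dual is $h_t^{1/2}$. At one end of the family $\|W\|_{(1)}^2=p\|W\|_F^2$. At the other, $\|W\|_{(\infty)}=\|W\|_{\rm tr}$ (Argyriou et al. 2008).

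Let $V_t$ be the minimum of $J+\lambda\|\cdot\|_{(t)}^2$ and let $W_t$ be a minimizer. We also set
$$b(t)=1-t^{-2/p},\qquad\ell(t)=\min\{p,\,1+\log t\}.$$

**Lemma 2** (a) *If $1<t\le T\le\infty$, then $\|W\|_{(T)}^2\le\|W\|_{(t)}^2\le\frac{b(T)}{b(t)}\|W\|_{(T)}^2$.*

(b) *If $1\le t<\infty$, then $p\,h_t(G)\le\big(\|G\|_F+\sqrt{2\log t}\,\|G\|_{\rm op}\big)^2$.*

*Proof* (a) The first inequality holds because $\mathcal D_t\subseteq\mathcal D_T$. For the second, take $D\in\mathcal D_T$ and put $D'=\theta D+(1-\theta)I/p$ with $\theta=b(t)/b(T)$. Concavity of $\det^{1/p}$ gives $\det(pD')^{1/p}\ge1-b(t)$. Thus $D'\in\mathcal D_t$, and $D'\succeq\theta D$.

(b) Since $(\sqrt x-1)^2\le x-1-\log x$, every $\Sigma\in p\mathcal D_t$ satisfies

$$\|\Sigma^{1/2}-I\|_F^2\le\operatorname{tr}\Sigma-p-\log\det\Sigma\le2\log t.\tag{4}$$

Now use $\|\Sigma^{1/2}G\|_F\le\|G\|_F+\|\Sigma^{1/2}-I\|_F\|G\|_{\rm op}$. □

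Our main result places the projected problem in this family, at $t\approx d$.

**Proposition 1** *There is an absolute constant $C_0\ge1$ such that the following holds for all $p,K,d$, every convex $J$, every $\lambda>0$ and every $\delta\in(0,1)$.*

(a) *Let $T=d/\delta$. With probability at least $1-\delta$,*
$$\widehat V_d\ge V_T+\Delta(\widehat W_d,W_T).$$

(b) *Let $t\ge1$ satisfy*

$$d\ge C_0\big(pk+\log(1/\delta)\big)\,t\,\ell(t).\tag{5}$$

*With probability at least $1-\delta$, we have $\widehat V_d\le V_t$.*

The proof is in Appendix A. Because $b$ is concave in $\log t$ and vanishes at $t=1$, Lemma 2(a) shows that on both events, if $t>1$,
$$\Delta(\widehat W_d,W_T)\le\widehat V_d-V_T\le\Big(\frac{\log T}{\log t}-1\Big)\lambda\|W_T\|_{(T)}^2.$$
For $\epsilon\le1$, the factor in parentheses can be made at most $\epsilon$ once $d\ge(p/\delta)^{C/\epsilon}$, with $C$ absolute. Thus, for any number of tasks, polynomially many projections bring the estimator close to the deterministic matrix $W_T$, even when both are far from $W_*$.

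Dualizing the determinant constraint adds a term $-\mu\log\det D$ to the objective. In this sense, increasing the number of projections follows the central path of a barrier method for (1).

The theorem of Obozinski et al. is a consequence. Fix $p$ and $K$, take $\delta=d^{-2}$, and apply Lemma 2(a) with $T=\infty$. The Borel–Cantelli lemma and (3) give $F(\widehat W_d)\to V_*$ almost surely.

## 4 The rate of convergence

In this section $p$, $K$, $J$ and $\lambda$ are fixed and $d\to\infty$. We write $X_d\asymp_Px_d$ when
$$\lim_{M\to\infty}\liminf_{d\to\infty}\ \mathbb P(x_d/M\le X_d\le Mx_d)=1.$$

**Proposition 2** *Suppose that (1) has a solution $W_*$ of rank $r\ge1$.*

(a) *If $r<p$, then $\widehat V_d-V_*=O_P(d^{-2/(p-r)})$. If $r=p$, then almost surely $\widehat W_d$ solves (1) for all large $d$.*

(b) *Suppose that $r<p$ and that $J$ is twice continuously differentiable with positive definite Hessian. Let $s$ be the multiplicity of the largest singular value of $\nabla J(W_*)$. Then $r\le s\le k$, and with $\varepsilon_d=d^{-2/(2p-r-s)}$,*
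$$\|\widehat W_d-W_*\|_F\asymp_P\varepsilon_d,\qquad F(\widehat W_d)-V_*\asymp_P\varepsilon_d^2,\qquad\widehat V_d-V_*\asymp_P\varepsilon_d^2.$$

The proof is in Appendix B. The lower bounds in (b) hold for each individual loss. Every pair $(r,s)$ allowed in (b) occurs for a loss of the form $\|W-Y\|_F^2$.

In the nondegenerate case $s=r$, known as strict complementarity, the error of the estimator has exact order $d^{-1/(p-r)}$. Solutions of low rank are therefore the slowest to be reached. The $s-r$ degenerate directions each count for one half in the exponent, in line with the square-root behavior of central paths without strict complementarity (Stoer and Wechs 1998).

## 5 The number of projections in high dimension

### 5.1 Rescaling the regularization coefficient

In practice $\lambda$ is chosen by validation, so multiplying the penalty by a constant has no cost. Given $\rho>1$, we call $d$ *sufficient* if there is a $\kappa>0$, depending only on $(p,K,d,\rho)$, such that for every convex $J$ and every $\lambda>0$,

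$$V_*(\lambda)\le\widehat V_d(\kappa\lambda)\le V_*(\rho\lambda)\tag{6}$$

with probability at least $2/3$. Let $d_\rho(p,K)$ be the smallest sufficient $d$.

Define $a(t)=\max_{D\in\mathcal D_t}(D_{11}+\dots+D_{kk})$. If $k=p$ then $a(t)=1$. Otherwise, by Hadamard's inequality and the arithmetic–geometric mean inequality, $a(t)$ is the solution in $[k/p,1)$ of

$$\Big(\frac{pa}{k}\Big)^{k/p}\Big(\frac{p(1-a)}{p-k}\Big)^{1-k/p}=1-b(t).\tag{7}$$

**Proposition 3** *Fix $\rho>1$. The equation $a(t)=\rho\,b(t/p)$ has a unique solution $t_*>1$. As $p\to\infty$, uniformly in $K$,*
$$\log d_\rho(p,K)=(1+o(1))\log t_*\ \asymp\ \min(p,K)+\log p,$$
*where the implied constants depend only on $\rho$. In particular,*
$$d_\rho=p^{\rho/(\rho-1)+o(1)}\ \text{ if }K=o(\log p),\qquad d_\rho=\Big(\frac{\rho}{\rho-1}\Big)^{p/2+o(p)}\ \text{ if }K\ge p.$$
*Moreover, fix $\gamma\in(0,1)$ and take $d=\lceil t_*^{1+\gamma}\rceil$ and $\kappa=a(d\log d)$. With probability tending to one, uniformly in $K$, $J$ and $\lambda$, (6) holds and the estimator computed with coefficient $\kappa\lambda$ satisfies*
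$$\Delta(\widehat W_d,W_*)\le(\rho-1)\lambda\|W_*\|_{\rm tr}^2.$$

The proof is in Appendix C. For $\rho=1+\epsilon$ and a fixed number of tasks, $p^{1+1/\epsilon+o(1)}$ projections are necessary and sufficient. This is compatible with the exponential bound of Bach (2013), because (6) allows rescaling and concerns one loss at a time.

### 5.2 Many tasks

The exponential dependence on $K$ is also visible in the estimator. With too few projections the method reproduces ridge regularization, whose penalty does not couple the tasks.

**Corollary 1** *Let $W_0$ minimize $J+\lambda\|\cdot\|_F^2$ and let $d\ge C_0(pk+\log(1/\delta))$. With probability at least $1-2\delta$, the estimator computed with coefficient $\lambda/p$ satisfies*
$$\Delta(\widehat W_d,W_0)\le\lambda\Big[\big(\|W_0\|_F+\sqrt{2\log(d/\delta)}\,\|W_0\|_{\rm op}\big)^2-\|W_0\|_F^2\Big].$$

*Proof* Apply Lemma 1 with $R=\|\cdot\|_F$, $G_0=W_0$ and $\kappa=1/p$. Lemma 5 in Appendix A, with $t=1$, gives $N_d(W_0)^2\le p\|W_0\|_F^2$ and $\hat h(W_0)\le h_{d/\delta}(W_0)$. Conclude with Lemma 2(b). □

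The bound is negligible relative to $\lambda\|W_0\|_F^2$ when the stable rank $\|W_0\|_F^2/\|W_0\|_{\rm op}^2$ is much larger than $\log(d/\delta)$.

## 6 Discussion

The number of projections acts as a second regularization parameter. It moves the estimator from ridge to trace-norm regularization along the level sets of a determinant. This description yields both the exact rate in fixed dimension and the exact exponent in high dimension.

The two sides of Proposition 1 differ in $d$ by a factor of order $pk\,\ell(t)$. The result is therefore not sharp for the choice of $5p$ to $10p$ projections suggested by Obozinski et al. (2010). Finer methods may apply there, such as those that recently located the ellipsoid fitting threshold for random rank-one matrices (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). Also, the divergence $\Delta$ controls only those directions in which the loss is curved. With fewer observations than covariates, bounds on test error would need a separate argument.

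## Appendix A: Proof of Proposition 1

Lemma 3 is a local estimate for Gaussian quadratic forms. Lemma 4 uses it to relate halfspace probabilities to the determinant, and Lemma 5 converts these probabilities into bounds on $\hat h$ and $N_d$. Here $g$ is a standard Gaussian vector in $\mathbb R^p$, $\phi=g/\|g\|$, and $c>0$ denotes absolute constants.

We use two published results.

- (Yamazato 1978) Every self-decomposable distribution on $\mathbb R$ is unimodal.
- (Hayakawa et al. 2023, Theorem 14) Let $X$ be a random vector in $\mathbb R^m$, and suppose that every closed halfspace containing $x$ has probability at least $\alpha>0$. If $n\ge3m/\alpha$, then $x$ lies in the convex hull of $n$ independent copies of $X$ with probability greater than $1-2^{-m}$.

**Lemma 3** *If $X=\sum_i\alpha_i(g_i^2-1)$ has variance one, its density is at least $2^{-9}$ on $[-1/32,1/32]$.*

*Proof* Gamma laws are self-decomposable, and this property is preserved by affine maps and independent sums. Hence $X$ has a unimodal density.

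We have $\mathbb EX^4=3+48\sum_i\alpha_i^4\le15$. Hölder's inequality gives $\mathbb E|X|\ge15^{-1/2}$, so $\mathbb EX_+>1/8$. Also $\mathbb E[X;X>8]\le15/512$ and $\mathbb E[X;0<X\le1/32]\le1/32$. Therefore $\mathbb E[X;1/32<X\le8]>1/16$. Since $\int_0^8x\,dx=32$, the density exceeds $2^{-9}$ somewhere in $(1/32,8]$. The same holds for $-X$, and unimodality gives the bound between the two points. □

**Lemma 4** *Let $A$ be symmetric and let $1\le t<\infty$.*

(a) $\mathbb P\big(\phi^\top A\phi>\max_{D\in\mathcal D_t}\operatorname{tr}(AD)\big)\le1/t$.

(b) *For every $D\in\mathcal D_t$, we have $\mathbb P\big(\phi^\top A\phi\ge\operatorname{tr}(AD)\big)\ge c/(t\,\ell(t))$.*

*Proof* We begin with a change of measure. Suppose that $\operatorname{tr}A<0$ and that the largest eigenvalue $\alpha_1$ of $A$ is positive. The function $\theta\mapsto\operatorname{tr}(A(I-\theta A)^{-1})$ is negative at $0$ and tends to $+\infty$ at $1/\alpha_1$. Let $\theta\in(0,1/\alpha_1)$ be a zero and put $\Sigma=(I-\theta A)^{-1}$. Then $\operatorname{tr}(A\Sigma)=0$, and hence $\operatorname{tr}\Sigma=p$.

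The density of $N(0,I)$ with respect to $N(0,\Sigma)$ is $(\det\Sigma)^{1/2}e^{-\theta x^\top Ax/2}$. Substituting $x=\Sigma^{1/2}g$ gives

$$\mathbb P(\phi^\top A\phi\ge0)=(\det\Sigma)^{1/2}\,\mathbb E\big[e^{-Y/2};\,Y\ge0\big],\qquad Y=g^\top(\Sigma-I)g.\tag{8}$$

The variable $Y$ is centered, with standard deviation $v=\sqrt2\,\|\Sigma-I\|_F>0$.

(a) Assume $t>1$, and subtract a multiple of $I$ from $A$ so that the maximum is zero. If $A\preceq0$ the probability vanishes. Otherwise $D\mapsto\operatorname{tr}(AD)$ is not constant on matrices of unit trace, so it is strictly negative at every point of $\mathcal D_t$ with $\det(pD)>t^{-2}$. Taking $D=I/p$ shows that $\operatorname{tr}A<0$, so (8) applies. Since $\operatorname{tr}(A\Sigma)=0$, we must have $\det\Sigma\le t^{-2}$. The expectation in (8) is at most one.

(b) Subtract a multiple of $I$ so that $\operatorname{tr}(AD)=0$. We may assume $A\ne0$. If $\operatorname{tr}A\ge0$, the probability is at least $\mathbb P(g^\top Ag\ge\operatorname{tr}A)\ge2^{-14}$ by Lemma 3.

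Otherwise (8) applies, because $D\succ0$ forces $A$ to have a positive eigenvalue. By the arithmetic–geometric mean inequality,
$$\det(\Sigma^{-1}pD)\le\big(\operatorname{tr}(\Sigma^{-1}D)\big)^p=1,$$
so $\det\Sigma\ge t^{-2}$. Put $x=\|\Sigma^{1/2}-I\|_F$. By (4), $\|\Sigma-I\|_F\le2x+x^2\le1+4\log t$. Also $\|\Sigma-I\|_F\le p$, because $\Sigma\succ0$ has trace $p$. Thus $v\le6\,\ell(t)$, and Lemma 3 gives
$$\mathbb E\big[e^{-Y/2};\,Y\ge0\big]\ge2^{-9}\int_0^{1/32}e^{-vy/2}\,dy\ge\frac c{\ell(t)}.\qquad\square$$

**Lemma 5** *Fix $G,W\in\mathbb R^{p\times K}$.*

(a) *With probability at least $1-\delta$, $\hat h(G)\le h_{d/\delta}(G)$.*

(b) *Under (5), with probability at least $1-\delta$, $N_d(W)\le\|W\|_{(t)}$.*

*Proof* Part (a) follows from Lemma 4(a) with $A=GG^\top$ and a union bound.

For (b), let $D\in\mathcal D_t$ attain $\|W\|_{(t)}$ and put $H=D^{-1}W$. The random matrix $X=\phi\phi^\top H$ and the matrix $W$ have their rows in the row space of $W$. They therefore lie in a fixed linear space of dimension $m=pk$. For any $M\in\mathbb R^{p\times K}$, let $A$ be the symmetric part of $HM^\top$. Then
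$$\langle M,X-W\rangle=\phi^\top A\phi-\operatorname{tr}(AD).$$
By Lemma 4(b), every closed halfspace containing $W$ has probability at least $\alpha=c/(t\ell(t))$.

For $C_0$ large enough, (5) allows us to form $\lceil m^{-1}\log_2(1/\delta)\rceil$ disjoint blocks of $\lceil3m/\alpha\rceil$ directions. Apply the theorem of Hayakawa et al. to each block. With probability at least $1-\delta$, there is a probability vector $\sigma$ such that $W=\sum_j\sigma_j\phi_j\phi_j^\top H$. Taking $\sigma_j\phi_j^\top H$ as the rows of $Z$ gives
$$N_d(W)^2\le\Big(\sum_j\sigma_j\|H^\top\phi_j\|\Big)^2\le\sum_j\sigma_j\|H^\top\phi_j\|^2=\langle H,W\rangle=\|W\|_{(t)}^2.\qquad\square$$

To prove Proposition 1(a), apply Lemma 5(a) to the certificate of $W_T$, and then Lemma 1 with $R=\|\cdot\|_{(T)}$ and $\kappa=1$. For part (b), apply Lemma 5(b) to $W_t$, and then Lemma 1 with $R=\|\cdot\|_{(t)}$ and $\kappa=1$. □

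## Appendix B: Proof of Proposition 2

The upper bounds follow from Proposition 1. For the lower bound we use the optimality conditions of (2), treating the cases $s>r$ and $s=r$ in Lemmas 7 and 8. Constants in this appendix may depend on $p$, $K$, $J$, $\lambda$ and $W_*$.

Let $W_*=U\Lambda\widetilde U^\top$ be a thin singular value decomposition, let $\omega=\|W_*\|_{\rm tr}$, and let $G_*$ be the certificate of $W_*$. The identities $\langle G_*,W_*\rangle=\omega^2=\|G_*\|_{\rm op}^2$ force $G_*\widetilde U=\omega U$ and $G_*^\top U=\omega\widetilde U$. Put $D_*=U\Lambda U^\top/\omega$ and $Q_*=G_*G_*^\top$. Then $W_*=D_*G_*$, and the range of $U$ lies in the top eigenspace of $Q_*$, whose eigenvalue is $\omega^2$. In the setting of part (b) this gives $r\le s\le k$.

Write $I=P_1+P_2+P_3$, where $P_1=UU^\top$ and $P_1+P_2$ is the orthogonal projector on that eigenspace. In part (b) the three ranks are $r$, $s-r$ and $p-s$.

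**Lemma 6** *Part (a) and the three upper bounds in part (b) hold.*

*Proof* For fixed $\delta$, condition (5) holds with $t$ a constant multiple of $d$, because $\ell(t)\le p$. It therefore suffices to bound $V_t-V_*$.

If $r<p$, take $D=(1-u)D_*+uI/p$ with $u$ small. Then $\det(pD)\ge cu^{p-r}$ and $\operatorname{tr}(W_*^\top D^{-1}W_*)\le\omega^2/(1-u)$. Hence $V_t-V_*=O(t^{-2/(p-r)})$.

If $r=p$, then $D_*\in\mathcal D_t$ and $V_t=V_*$ for some fixed $t$. Proposition 1(b) with $\delta=d^{-2}$, the Borel–Cantelli lemma and (3) complete part (a).

For part (b), take
$$D=\big(1-(s-r)u-(p-s)u^2\big)D_*+uP_2+u^2P_3,\qquad W=DG_*.$$
Then $\det(pD)\ge cu^{2p-r-s}$ and $W-W_*=O(u)$. Moreover,
$$\operatorname{tr}(W^\top D^{-1}W)=\langle G_*,W\rangle=\operatorname{tr}(Q_*D)=\omega^2+O(u^2).$$
Since $\nabla J(W_*)=-2\lambda G_*$, Taylor's formula gives $J(W)=J(W_*)+O(u^2)$. Hence $V_t-V_*=O(t^{-4/(2p-r-s)})$, and so $\widehat V_d-V_*=O_P(\varepsilon_d^2)$.

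By (3), $\widehat W_d$ lies in the compact convex set $\{F\le J(0)\}$, on which $J$ is strongly convex. Therefore

$$c\|\widehat W_d-W_*\|_F^2\le F(\widehat W_d)-V_*\le\widehat V_d-V_*,\tag{9}$$

which gives the other two bounds. □

Put $\nu_d=\|\widehat W_d-W_*\|_F$. By (9), it remains to prove that

$$\lim_{\zeta\to0}\ \limsup_{d\to\infty}\ \mathbb P(\nu_d\le\zeta\varepsilon_d)=0.\tag{10}$$

Let $d\ge p$, $\widehat G=-\nabla J(\widehat W_d)/(2\lambda)$ and $\tau=\hat h(\widehat G)$. Optimality and duality give $\widehat W_d\in\partial(\hat h/2)(\widehat G)$. That is,
$$\widehat W_d=\widehat D\widehat G,\qquad\widehat D=\sum_j\sigma_j\phi_j\phi_j^\top,\qquad\tau=\langle\widehat G,\widehat W_d\rangle=N_d(\widehat W_d)^2,$$
where $\sigma$ is a probability vector supported on indices with $\|\widehat G^\top\phi_j\|^2=\tau$.

The gradient of $J$ is Lipschitz on $\{F\le J(0)\}$, and
$$(\widehat D-D_*)G_*=\widehat W_d-W_*-\widehat D(\widehat G-G_*).$$
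Multiplying on the right by $G_*^\top(P_1+P_2)/\omega^2$ gives the last of the following three estimates:

$$\widehat G-G_*=O(\nu_d),\qquad\tau-\omega^2=O(\nu_d),\qquad(\widehat D-D_*)(P_1+P_2)=O(\nu_d).\tag{11}$$

The implied constants are deterministic.

**Lemma 7** *If $s>r$, then (10) holds.*

*Proof* Convexity of $J$, followed by completing a square, gives
$$\widehat V_d-V_*\ge\lambda\big(\omega^2-2\langle G_*,\widehat D\widehat G\rangle+\langle\widehat G,\widehat D\widehat G\rangle\big)\ge\lambda\big(\omega^2-\operatorname{tr}(Q_*\widehat D)\big)\ge c\operatorname{tr}(P_3\widehat D).$$
Thus $\operatorname{tr}(P_3\widehat D)=O_P(\varepsilon_d^2)$. By (11), $\operatorname{tr}(P_2\widehat D)\le C\nu_d$.

Suppose that $\nu_d\le\zeta\varepsilon_d$ and $\operatorname{tr}(P_3\widehat D)\le M\varepsilon_d^2$. Markov's inequality under $\sigma$ yields an index $j$ with
$$\|P_2\phi_j\|^2\le3C\zeta\varepsilon_d,\qquad\|P_3\phi_j\|^2\le3M\varepsilon_d^2.$$
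Since $r\ge1$, the vector $(P_2+P_3)\phi_j$ has a bounded density near the origin of its $(p-r)$-dimensional space. For large $d$, the probability that such an index exists is therefore at most
$$C_M\,d\,(\zeta\varepsilon_d)^{(s-r)/2}\varepsilon_d^{\,p-s}=C_M\,\zeta^{(s-r)/2}.$$
Let $\zeta\to0$ and then $M\to\infty$. □

**Lemma 8** *If $s=r$, then (10) holds.*

*Proof* Put $q=p-r$, so that $\varepsilon_d=d^{-1/q}$. In coordinates adapted to $P_1$ and $P_3$, write
$$\phi_j=\|P_1\phi_j\|\,(\theta_j,\ \varepsilon_d\eta_j),\qquad\theta_j\in\mathcal S^{r-1},\quad\eta_j\in\mathbb R^q.$$
Relabel the directions so that $\|\eta_j\|$ increases with $j$. This does not affect $\widehat W_d$, which is unique.

We first couple all values of $d$. For a uniform $\phi$, the directions of $P_1\phi$ and $P_3\phi$ and the ratio $\|P_3\phi\|/\|P_1\phi\|$ are independent. The distribution function of the ratio satisfies $\Psi(u)\sim c_1u^q$ as $u\to0$. We may therefore take
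$$\eta_j=\varepsilon_d^{-1}\,\Psi^{-1}(\Gamma_j/\Gamma_{d+1})\,\xi_j,$$
where the $\theta_j$ and $\xi_j$ are independent uniform directions, the $\Gamma_j$ are the arrival times of an independent unit Poisson process, and none of these depends on $d$.

Almost surely, $\eta_j\to\bar\eta_j=(\Gamma_j/c_1)^{1/q}\xi_j$ for each $j$, the norms $\|\bar\eta_j\|$ tend to infinity, and the $\theta_j$ are dense in $\mathcal S^{r-1}$. Each finite family of the $\bar\eta_j$ has a joint density and is independent of the $\theta_j$. By Fatou's lemma, it suffices to show that $\liminf_d\nu_d/\varepsilon_d>0$ almost surely under this coupling.

Suppose that $\nu_d=o(\varepsilon_d)$ along a subsequence. By (11),
$$\widehat G\widehat G^\top-\tau I=\begin{pmatrix}\varepsilon_d^2S_d&o(\varepsilon_d)\\o(\varepsilon_d)&-B+o(1)\end{pmatrix}.$$
Here the first block defines $S_d$, and $B\succ0$ is the restriction of $\omega^2I-Q_*$ to the range of $P_3$. The constraints $\|\widehat G^\top\phi_j\|^2\le\tau$ become

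$$\theta_j^\top S_d\theta_j\le\eta_j^\top B\eta_j+o(1)(1+\|\eta_j\|^2),\tag{12}$$

with $o(1)$ uniform in $j$, and with equality when $\sigma_j>0$. Put $w_j=\sigma_j\|P_1\phi_j\|^2$. The last estimate in (11) gives

$$\sum_jw_j\theta_j\theta_j^\top\to\Lambda/\omega,\qquad\sum_jw_j\eta_j\theta_j^\top\to0.\tag{13}$$

We claim that $S_d$ is bounded. If not, pass to a subsequence on which $\|S_d\|_F\to\infty$ and $S_d/\|S_d\|_F\to S_0\ne0$. Applying (12) to each fixed $j$, and using the density of the $\theta_j$, gives $S_0\preceq0$. Summing the equalities in (12) with weights $w_j$ gives $\sum_jw_j\theta_j^\top S_d\theta_j\ge-o(1)$, so $\operatorname{tr}(S_0\Lambda)\ge0$. This is impossible because $\Lambda\succ0$.

The equalities in (12) now bound $\|\eta_j\|$ on the support of $\sigma$. By the ordering of the indices, this support stays in a fixed finite set. Passing to a further subsequence, we obtain a finite set $\mathcal I$, a symmetric matrix $S$ and weights $w_j\ge0$ such that
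$$\theta_j^\top S\theta_j=\bar\eta_j^\top B\bar\eta_j\ \ (j\in\mathcal I),\qquad\sum_{j\in\mathcal I}w_j\theta_j\theta_j^\top=\Lambda/\omega,\qquad\sum_{j\in\mathcal I}w_j\bar\eta_j\theta_j^\top=0.$$

Fix $\mathcal I$ and condition on the $\theta_j$. If the matrices $\theta_j\theta_j^\top$, $j\in\mathcal I$, are linearly dependent, the first relation forces a fixed nonzero polynomial in the $\bar\eta_j$ to vanish. If they are independent, the second relation determines $w\ne0$, and the third is then a fixed nontrivial linear equation in the $\bar\eta_j$. In both cases the event has probability zero. There are countably many sets $\mathcal I$, so the lemma and Proposition 2 follow. □

## Appendix C: Proof of Proposition 3

Lemma 9 studies the equation that defines $t_*$. Lemma 10 proves sufficiency, and Lemmas 11 and 12 prove necessity. Fix $\gamma\in(0,1)$. Constants may depend on $\rho$ and $\gamma$, and limits are taken along any sequence $(p,K)$ with $p\to\infty$. Put
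$$\beta=(k+\log p)/p,\qquad f(t)=\rho\,b(t/p)-a(t),\qquad L=\log d.$$

The left side of (7) is concave and decreasing in $a$. Hence $a(t)$ is a concave nondecreasing function of $b(t)$, and also of $\log t$. Lemma 2(b) gives

$$p\,a(t)\le\big(\sqrt k+\sqrt{2\log t}\big)^2.\tag{14}$$

Consequently, $a(d^{1+o(1)})=a(d)+o(\beta)$ whenever $L=O(p\beta)$. On $t\ge1$, the function $b$ is $(2/p)$-Lipschitz in $\log t$. We use these two facts without further comment.

**Lemma 9** *The function $f$ has a unique zero $t_*>1$, and $\log t_*\asymp p\beta$. Moreover, $f(t)\ge c\beta$ for $t\ge t_*^{1+\gamma}$, and $f(t)\le-c\beta$ for $1\le t\le t_*^{1-\gamma}$.*

*Proof* Since $b(t/p)=1-p^{2/p}(1-b(t))$, the function $f$ is convex in the variable $b(t)$. We have $f(1)\le-\beta$, and $f(t)\to\rho-1$ as $t\to\infty$. The zero therefore exists and is unique. From $k/p\le a\le1$ we get
$$\log p+\frac{k}{2\rho}\le\log t_*\le\log p+\frac p2\log\frac\rho{\rho-1}.$$
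This proves $\log t_*\asymp p\beta$ when $\beta$ is bounded below.

For small $\beta$, choose $M$ with $2\rho(M-1)>(1+\sqrt{2M})^2$. At $\log t=Mp\beta$, inequality (14) gives
$$f(t)\ge\rho\big(1-e^{-2(M-1)\beta}\big)-(1+\sqrt{2M})^2\beta,$$
which is positive once $\beta$ is below a constant. Hence $\log t_*\le Mp\beta$ in this case.

By convexity, $f(t)$ is at least $\beta\,(b(t)/b(t_*)-1)$ for $t\ge t_*$, and at most this quantity for $1\le t\le t_*$. Since $\log t_*=O(p)$, the ratios $b(t_*^{1\pm\gamma})/b(t_*)$ are bounded away from one. □

**Lemma 10** *The last assertion of Proposition 3 holds.*

*Proof* Take $\delta=1/L$ and $t=d/(pkL^2)$. Condition (5) holds for large $p$, and $\log t=\log(d/p)-o(p\beta)>0$. By Lemma 9, for large $p$,
$$\rho\,b(t)-\kappa=f(d)-o(\beta)>0.$$

Let $G_*$ be the certificate of $W_*$, and let $W'$ solve (1) with coefficient $\rho\lambda$. The rank of $G_*$ is at most $k$, and $\mathcal D_{dL}$ is invariant under orthogonal conjugation. By Lemmas 5 and 2(a), with probability at least $1-2/L$,
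$$\hat h(G_*)\le h_{dL}(G_*)\le\kappa\|G_*\|_{\rm op}^2,\qquad\kappa N_d(W')^2\le\frac{\kappa}{b(t)}\|W'\|_{\rm tr}^2\le\rho\|W'\|_{\rm tr}^2.$$
Lemma 1 and evaluation of the projected objective at $W'$ then give
$$V_*(\lambda)+\Delta(\widehat W_d,W_*)\le\widehat V_d(\kappa\lambda)\le V_*(\rho\lambda)\le V_*(\lambda)+(\rho-1)\lambda\|W_*\|_{\rm tr}^2.\qquad\square$$

Let $E\in\mathbb R^{p\times K}$ be the matrix whose only nonzero entry is $E_{11}=1$.

**Lemma 11** *If $d\ge p$ and $L=O(p)$, then $N_d(E)^{-2}\le b(d/p)+o_P(L/p)$.*

*Proof* For any $z\in\mathbb R^p$ with $z_1=1$, pairing $E$ with the matrix whose only nonzero column is a first column equal to $z$ gives

$$N_d(E)^{-1}\le\max_j|z^\top\phi_j|.\tag{15}$$

Suppose first that $L\ge\log^2p$, and take $z=(1,0,\dots,0)$. By Lemma 5(a), with probability tending to one, $N_d(E)^{-2}\le a_1$, where $a_1$ solves (7) with $k=1$ and $t=dL$. That equation implies $(dL)^{-2}\le ep(1-a_1)^{p-1}$. Hence $a_1\le b(d^{1+o(1)})=b(d/p)+o(L/p)$.

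Suppose now that $L<\log^2p$. Write $\phi_j=g_j/\|g_j\|$, where $g_j=(x_j,y_j)\in\mathbb R\times\mathbb R^{p-1}$ is standard Gaussian. Since $L=o(p)$, we have $\min_j\|g_j\|^2\ge(1-o_P(1))p$. Put
$$u=\sqrt{2\log(dL^2/p)},\qquad\mathcal I=\{j:|x_j|>u\}.$$
Then $\mathbb E|\mathcal I|\le p/L^2$. So with probability tending to one, $|\mathcal I|\le pL^{-3/2}$ and $\max_jx_j^2\le4L$. Condition on values of the $x_j$ with these properties.

Let $v$ be the solution of least norm of the equations $y_j^\top v=-x_j$, $j\in\mathcal I$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|v\|^2=\frac{\sum_{j\in\mathcal I}x_j^2}{p-|\mathcal I|-2}=O(L^{-1/2}).$$
The vector $v$ is independent of the $y_j$ with $j\notin\mathcal I$. With probability tending to one, therefore, $\max_{j\notin\mathcal I}|y_j^\top v|\le2\sqrt L\,\|v\|$.

For $z=(1,v)$ we obtain $\max_j|z^\top g_j|\le u+o_P(\sqrt L)$. By (15),
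$$N_d(E)^{-2}\le\frac{2\log(d/p)+o_P(L)}p=b(d/p)+o_P(L/p).\qquad\square$$

**Lemma 12** *For large $p$, no $d\le t_*^{1-\gamma}$ is sufficient.*

*Proof* Suppose that such a $d$ is sufficient, with multiplier $\kappa$, along a sequence with $p\to\infty$. We test (6) with $\lambda=1$ on two kinds of loss.

For $J(W)=M\|W-E\|_F^2$ we have $V_*(\rho)\le\rho$. The events $\{\widehat V_d(\kappa)\le\rho\}$ decrease with $M$, and each has probability at least $2/3$. The sublevel sets of $N_d$ are closed, so on the intersection of these events $\kappa N_d(E)^2\le\rho$. This forces $d\ge p$, since otherwise $N_d(E)=\infty$ almost surely. Lemma 11 now gives
$$\kappa\le\rho\,b(d/p)+o(\beta).$$

Next take $J(W)=-2\langle G,W\rangle$, where $G$ has $k$ singular values equal to one. Then $V_*(1)=-1$ and $\widehat V_d(\kappa)=-\hat h(G)/\kappa$. (Truncating $J$ at a sufficiently negative level changes neither value, so a loss bounded below would serve equally well.) Thus $\hat h(G)\le\kappa$ with probability at least $2/3$.

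By Lemma 4(b), each direction satisfies $\|G^\top\phi_j\|^2\ge a(d/L^2)$ with probability at least $cL/d$. Since $L\to\infty$, some direction does so with probability tending to one. Hence
$$\kappa\ge a(d)-o(\beta).$$

The two bounds on $\kappa$ give $f(d)\ge-o(\beta)$, which contradicts Lemma 9. □

Since $\gamma$ is arbitrary, Lemmas 10 and 12 show that $\log d_\rho=(1+o(1))\log t_*$. If $K\ge p$, then $a=1$ and $t_*=p\,(\rho/(\rho-1))^{p/2}$.

Finally, let $K=o(\log p)$, so that $\log t_*\asymp\log p$. The matrix $b(t)\,\mathrm{diag}(1,0,\dots,0)+(1-b(t))I/p$ belongs to $\mathcal D_t$, so $a\ge b$. Together with (14), this gives $p\,a(t_*)=(2+o(1))\log t_*$. The equation for $t_*$ becomes
$$\log t_*=(\rho+o(1))(\log t_*-\log p),$$
and therefore $t_*=p^{\rho/(\rho-1)+o(1)}$. □
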